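# Limits to improving the independence sampler: Theory and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent and identically distributed product targets, Lee and Neal tune the block independence sampler to accept 23.4% of its moves. We ask how much better an exact sampler can do if it draws candidates from the same proposal and learns about them only through evaluations of the joint likelihood. Performance is measured in stationarity, by the effective sample size per evaluation for functions of one component. Let $I$ be the symmetrised Kullback–Leibler divergence between target and proposal. If the log importance weight is strongly log-concave with variance parameter $v$, no such sampler has long-run performance above $v/I^2$. For log-normal weights this is $1/I$. When the dimension $n$ tends to infinity and the weights then tend uniformly to 1, the tuned independence sampler achieves $0.3314/I$, and we construct an exact sampler achieving $1/I$. In this regime the independence sampler can therefore always be improved by a factor of 3.017, and in a truncated Gaussian example by no more. For Lee and Neal's uniform example the best factor is exactly 2. For weights taking two positive values the best performance is of order $\log n$.

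## 1 Introduction

In data augmentation one often has a convenient proposal density $q$ for each of $n$ latent variables, and a likelihood which is costly to compute however few of them are changed. The block independence sampler redraws $k$ of the variables from $q$, computes the likelihood once, and accepts or rejects the whole block. Lee and Neal (2018) studied this algorithm for product targets $\prod_i f(x_i)$ and proved that a single component converges to a jump process. When $f$ is close to $q$, their Gaussian approximation gives the optimal block size $k\approx2.835/I$, where $I=D(f\|q)+D(q\|f)$. The corresponding acceptance rate is the 0.234 of Roberts, Gelman and Gilks (1997).

This identifies the best member of one family of algorithms. That member discards three quarters of its likelihood evaluations, and uses the rest only for a binary decision. An algorithm could instead keep rejected candidates, regroup them, and choose overlapping blocks using everything it has computed. Our aim is to find out how much such strategies can gain.

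The nearest results concern particular extensions. Yang and Liu (2023) and Bertholom, Douc and Roueff (2026) show that multiple tries do not improve the convergence rate of the independence sampler once their cost is counted. Pozza and Zanella (2024) prove a similar statement for general reversible multiproposal kernels. These kernels select one whole proposed vector, so they cannot combine information from overlapping blocks. Query bounds for general sampling algorithms, such as those of Vence-Nogueira (2026) and Zhou and Suzuki (2026), address the order of the cost of one sample for other classes of target. Here we seek the exact constant in the cost of an effective sample.

The paper is organised as follows. Section 2 defines black-box samplers, which see their candidates only through the likelihood. Theorem 2.2 bounds their effective sample size for every $n$, assuming a strongly log-concave log weight. Theorem 2.5 constructs a sampler which, as $n\to\infty$ and then $\sup|\log f/q|\to0$, is 3.017 times as efficient as the tuned independence sampler. Section 3 gives an example in which the two theorems meet, and a worst-case version of the bound for algorithms which may inspect their candidates. It then treats hard constraints and discrete weights, where the answers are different. Section 4 discusses the scope of the results.

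## 2 Theoretical limits for black-box samplers

Let $\pi_n(\mathbf x)=\prod_{i=1}^nf(x_i)$, $X\sim f$, $Y\sim q$, $\omega=f/q$ and $g=\log\omega$. In this section $f$ and $q$ are densities on $\mathbb R$ which are positive on the same set, and
$$m=\mathbb E g(Y),\qquad I=\mathbb E g(X)-\mathbb E g(Y)\in(0,\infty).$$
For $0\le\beta\le1$ let $f_\beta\propto q\,\omega^\beta$. The mean of $g-m$ under $f_\beta$ increases with $\beta$ from $0$ to $I$.

A *black-box sampler* is an algorithm of the following form.

1. Each component $i$ has a supply of candidates $Y_{i1},Y_{i2},\ldots$. All candidates are independent with density $q$, except for at most $n_0$ starting values in total. A starting value has density $f_\beta$, with its $\beta$ chosen in advance, possibly at random.
2. The algorithm does not see the candidates. An *evaluation* returns $\sum_{i=1}^n g(x_i)$ for a vector whose entries are candidates or fixed points. The choice of vector may depend on all earlier evaluations and on independent random numbers.
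3. After $\tau$ evaluations, where $\tau$ is a stopping time with finite mean, it reports weights $w_{ij}\ge0$ with $\sum_jw_{ij}=1$ for each $i$.

Put $\hat h_i=\sum_jw_{ij}h(Y_{ij})$. The sampler is *exact* if $\mathbb E\hat h_i=\mathbb Eh(X)$ for every $i$ and every bounded $h$. For an MCMC algorithm in stationarity, $w_{ij}$ is the fraction of time for which component $i$ equals $Y_{ij}$, and exactness is automatic. The class contains the block independence sampler and its multiple-try, delayed rejection and tempered variants. Neither reversibility nor the Markov property is required.

Let $\mathcal H=\{h:\mathbb Eh(X)=0,\ \mathbb Eh(X)^2\le1\}$, and define the effective sample size
$$\mathrm{ESS}=n\Big/\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\mathbb E\hat h_i^2 .$$
This counts components, so $R$ independent draws from $\pi_n$ have $\mathrm{ESS}=nR$. For a family of samplers indexed by $n$ and $t$, with $\mathbb E\tau/n\to t$ and $n_0/n$ uniformly bounded, the *efficiency* is
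$$\mathrm{eff}=\limsup_{t\to\infty}\,\limsup_{n\to\infty}\ \mathrm{ESS}/\mathbb E\tau .$$

### 2.1 A bound for all samplers

A random vector is *$v$-strongly log-concave* if, on some affine subspace, it has a density $\exp\{-|u|^2/(2v)-V(u)\}$ with $V$ convex and allowed to take the value $+\infty$. An example is $N(a,v)$, possibly truncated to an interval. The property is preserved by joining independent vectors, by reweighting with a log-concave function, and by conditioning on a linear functional.

The next lemma limits what one evaluation can reveal, even at infinite precision. Its proof is in Appendix A. Zhang, Zhang, Qi and Lin (2026) control the movement of a strongly log-concave posterior mean in a similar way to obtain lower bounds for optimisation. We need the form below, whose constant is sharp.

**Lemma 2.1.** *If $G$ is $v$-strongly log-concave and $\xi$ is a linear functional of $G$, then $\mathbb E\,|\mathbb E[G\mid\xi]-\mathbb EG|^2\le v$.*

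**Theorem 2.2.** *Suppose that $g(Y)$ is $v$-strongly log-concave. For every $n$, every exact black-box sampler satisfies*
$$\mathrm{ESS}\le n_0+\frac{v}{I^2}\,\mathbb E\tau .$$
*In particular, $\mathrm{eff}\le v/I^2$.*

**Proof.** Write $|w|^2=\sum_{i,j}w_{ij}^2$. Partition $\mathbb R$ into intervals $c$ of equal length. Let $f(c)=\mathbb P(X\in c)$, and let $w_i(c)$ be the weight which component $i$ places in $c$. For independent random signs $\epsilon_c$, the function $h=\sum_c\epsilon_c\{1_c-f(c)\}$ lies in $\mathcal H$. Averaging over the signs,
$$\mathbb E_\epsilon\hat h_i^2=\sum_c\{w_i(c)-f(c)\}^2\ge\sum_cw_i(c)^2-2\max_cf(c). \tag{2.1}$$
Now $\sum_cw_i(c)^2\ge\sum_jw_{ij}^2$, and $\max_cf(c)\to0$ as the intervals shrink. Hence
$$\mathrm{ESS}\le n^2/\mathbb E|w|^2. \tag{2.2}$$
This step uses no assumption on $g$.

Let $G_{ij}=g(Y_{ij})-m$. Let $\mathcal F_s$ be generated by the algorithm's random numbers and its first $s$ evaluations, and put $M_s=\mathbb E[G\mid\mathcal F_s]$. This array has finitely many non-zero entries, and $|M_0|^2\le n_0I^2$.

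Given $\mathcal F_0$, the $G_{ij}$ are independent and $v$-strongly log-concave. Each evaluation reveals a linear functional of $G$ which is determined by the past. By induction, given $\mathcal F_{s-1}$, the entries involved in the first $s$ evaluations form a $v$-strongly log-concave vector independent of the other entries. Lemma 2.1 therefore gives
$$\mathbb E\big[|M_s-M_{s-1}|^2\mid\mathcal F_{s-1}\big]\le v\quad\text{on }\{\tau\ge s\}.$$
By orthogonality of martingale increments and Fatou's lemma, $\mathbb E|M_\tau|^2\le n_0I^2+v\,\mathbb E\tau$.

Exactness says that $\sum_jw_{ij}\delta_{Y_{ij}}$ has mean measure $f$. Thus $\mathbb E\sum_{i,j} w_{ij}|G_{ij}|<\infty$ and $\mathbb E\langle w,G\rangle=nI$. Since $w$ is $\mathcal F_\tau$-measurable,
$$n^2I^2=\big(\mathbb E\langle w,M_\tau\rangle\big)^2\le\mathbb E|w|^2\;\mathbb E|M_\tau|^2. \tag{2.3}$$
Combining (2.2) and (2.3) proves the theorem. $\square$

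A small bias does not escape the bound. If we assume only that $\mathbb E\langle w,G\rangle\ge\lambda nI$ for some $\lambda>0$, the proof gives the same bound multiplied by $\lambda^{-2}$.

### 2.2 Efficiency of the independence sampler

Both of the algorithms that we compare have the following form. Each component has a state with stationary law $\mu$, and the process starts from $\mu^{\otimes n}$. Each set of $k$ components is updated at rate $\gamma/\binom{n-1}{k-1}$, by a fixed kernel which is symmetric in the components and reversible for $\mu^{\otimes k}$. Each component is also updated alone at rate $r$, by a fixed $\mu$-reversible kernel.

Let $\zeta$ be the stationary process on one component which makes single updates at rate $r$ and block updates at rate $\gamma$, using $k-1$ fresh independent partners with law $\mu$ each time. It is reversible, and we write $\mathcal E$ for its Dirichlet form. The following version of Lee and Neal's limit theorem is proved in Appendix B.

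**Lemma 2.3.** *Let $\hat h_1$ and $\hat h_\zeta$ be the averages of $h$ over $[0,t]$ along the first component and along $\zeta$. Then $|\mathbb E\hat h_1^2-\mathbb E\hat h_\zeta^2|\le C\mu(h^2)/n$, where $C$ depends only on $k$, $\gamma$ and $t$.*

By the spectral theorem (see Kipnis and Varadhan, 1986), for centred $h$ the quantity $t\,\mathbb E\hat h_\zeta^2$ increases as $t\to\infty$ to
$$\sigma^2(h)=2\sup\{\langle h,u\rangle_\mu^2:\mathcal E(u)\le1\}.$$
So a process of this form which makes evaluations at mean rate $n$ has
$$\mathrm{eff}=1\big/\sup_{h\in\mathcal H}\sigma^2(h). \tag{2.4}$$

For the rest of this section let $\delta=\sup|g|$ be small, which is the regime of Lee and Neal's approximation. Put $\psi(\beta)=\log\mathbb Ee^{\beta(g(Y)-m)}$. Then $\psi''(\beta)$ is the variance of $g$ under $f_\beta$, and $I=\int_0^1\psi''\le\delta^2$. Since $f_\beta/q=1+O(\delta)$, we have uniformly in $\beta\in[0,1]$
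$$\psi''(\beta)=I+O(\delta I),\quad\psi'(\beta)=\beta I+O(\delta I),\quad\psi(\beta)=\tfrac12\beta^2I+O(\delta I). \tag{2.5}$$

Let $\mathrm{eff}_k$ be the efficiency of the independence sampler with block size $k$, its iterations being made at the points of a Poisson process of rate $n$. The next result expresses Lee and Neal's optimum in our units.

**Proposition 2.4.** *As $\delta\to0$,*
$$I\sup_k\mathrm{eff}_k\to c_*=\max_{s>0}s\,\Phi\big(-\sqrt{s/2}\big)=0.3314\ldots$$

**Proof.** Here $\mu=f$, $\gamma=k$ and $r=0$. Let $W_k=\prod_{i=1}^k\omega(Y_i)/\omega(X_i)$, with independent $X_i\sim f$ and $Y_i\sim q$, and let $a_k=\mathbb E[1\wedge W_k]$. The process $\zeta$ jumps from $x$ to $y$ at rate
$$k\,q(y)\,\mathbb E\Big[1\wedge\frac{\omega(y)}{\omega(x)}W_{k-1}\Big]=\{1+O(\delta)\}\,ka_kf(y),$$
uniformly in $k$, $x$ and $y$. Hence $\mathcal E(u)=\{1+O(\delta)\}ka_k\operatorname{var}u(X)$, and (2.4) gives $\mathrm{eff}_k=\{1+O(\delta)\}ka_k/2$.

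Suppose that $kI\to s<\infty$. The summands of $\log W_k$ are bounded by $2\delta$, so (2.5) and the central limit theorem give $\log W_k\Rightarrow N(-s,2s)$. Thus $a_k\to2\Phi(-\sqrt{s/2})$. Large values of $kI$ do not affect the supremum, because for small $\delta$
$$a_k\le\mathbb EW_k^{1/2}=e^{k\{2\psi(1/2)-\psi(1)\}}\le e^{-kI/5}.\qquad\square$$

### 2.3 The reflection sampler

Equality in (2.3) requires weights proportional to the posterior mean $M_\tau$. This suggests an algorithm which responds linearly to each evaluation. We obtain one by giving each component its own simulated tempering chain (Marinari and Parisi, 1992; Geyer and Thompson, 1995). The temperatures are moved by over-relaxation (Adler, 1981), in blocks which are regrouped at every step.

Fix $b>0$ and an integer $L\ge2$, and set
$$k=\Big\lceil\frac{4L^2}{b^2I}\Big\rceil,\qquad r=\frac{L^3}{I},\qquad\beta_l=\frac lL,\qquad\Lambda_0=\dots=\Lambda_{L-1}=1,\quad\Lambda_L=L^2.$$
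The state of a component is $(x,y,l)$. Here $x$ is the reported value, $y$ is an auxiliary value and $l\in\{0,\ldots,L\}$ is its level. The stationary law is
$$\mu(x,y,l)\propto\Lambda_l\,f(x)\,q(y)\exp\{\beta_l(g(y)-m)-\tfrac12\beta_l^2I\}.$$
Equivalently, $\mu(x,y,l)=p_lf(x)f_{\beta_l}(y)$ with $p_l\propto\Lambda_l\exp\{\psi(\beta_l)-\beta_l^2I/2\}$. In particular $\mathbf x\sim\pi_n$. There are two moves.

1. **Block move on a set $B$ of size $k$.** Do nothing unless all members of $B$ have the same level $l$. If they do, continue with probability $\Lambda_l^{-k}$. Compute
$$S=\sum_{i\in B}\{g(y_i)-m\},\qquad l'=\Big[\frac{2LS}{kI}\Big]-l,$$
where $[\cdot]$ is the nearest integer. If $0\le l'\le L$, move all of $B$ to level $l'$ with probability $1\wedge e^\Delta$, where
$$\Delta=(\beta_{l'}-\beta_l)S-\tfrac12kI(\beta_{l'}^2-\beta_l^2).$$
2. **Single move.** If $l=0$, redraw $y$ from $q$. If $l=L$, exchange $x$ and $y$.

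For fixed $S$, the map $l\mapsto l'$ is an involution, and the factor $\Lambda_l^{-k}$ cancels the factor $\Lambda_l^k$ in $\mu^{\otimes k}$. So the block move satisfies detailed balance. The single move does too, since $f_0=q$ and $f_1=f$.

Computing $S$ takes one evaluation, at the vector with entries $y_i$ on $B$ and a fixed point $x^\circ$ elsewhere. Nothing else needs an evaluation. We take
$$\gamma=k\Big/\sum_l(p_l/\Lambda_l)^k,$$
so that evaluations occur at mean rate $n$. This is an exact black-box sampler with $n_0=2n$. Idle block moves need not be simulated: if $N_l$ components have level $l$, one can choose $l$ with probability proportional to $\binom{N_l}{k}\Lambda_l^{-k}$ and then choose $B$ within that level.

**Theorem 2.5.** *For every $\varepsilon>0$ there exist $b$, $L$ and $\delta_0>0$ with the following property. For every pair $(f,q)$ with $I>0$ and $\sup|g|\le\delta_0$, the reflection sampler has $\mathrm{eff}\ge(1-\varepsilon)/I$.*

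**Proof.** We let $\delta\to0$, then $L\to\infty$, then $b\to\infty$. Terms written $o(1)$ refer to the first limit, and are uniform in $(f,q)$, $h$ and $u$.

*Step 1: the level moves.* As $\delta\to0$, we have $kI\to\kappa=4L^2/b^2$. By (2.5),
$$p_0\to\frac1{L+L^2},\qquad p_L\to\frac L{L+1},\qquad\rho_l:=\frac{(p_l/\Lambda_l)^k}{\sum_j(p_j/\Lambda_j)^k}\to\frac1{L+1}. \tag{2.6}$$

Consider an evaluated block at level $l$ in which one member has auxiliary value $y$ and the others have independent values from $f_{\beta_l}$. Let $P_y(l,l')$ be the probability that it moves to $l'\neq l$. By (2.5) and the central limit theorem, $S\Rightarrow N(\kappa\beta_l,\kappa)$ uniformly in $y$.

In the limit, write $2LS/\kappa=2l+z$. Then $z$ has the $N(0,b^2)$ density $\varphi_b$. The proposed displacement is $d=[z]$, and $\Delta=2d(z-d)/b^2$, so that $e^\Delta=\varphi_b(2d-z)/\varphi_b(z)$. The probability of the move is a bounded function of $(S,kI)$ whose discontinuities have limiting probability zero. Hence, uniformly in $y$, for $d\ge1$ and $l+d\le L$,
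$$P_y(l,l+d)\to P(d):=\int_{d-1/2}^{d+1/2}\varphi_b(z)\wedge\varphi_b(2d-z)\,dz=2\int_d^{d+1/2}\varphi_b(z)\,dz>0. \tag{2.7}$$
Let $D_b=\sum_{d\ge1}d^2P(d)$. A Riemann sum shows that $D_b/b^2\to1/2$ as $b\to\infty$.

*Step 2: the conductance of the ladder.* Define
$$C_L=\min\Big\{\sum_{0\le l<l'\le L}P(l'-l)(u_{l'}-u_l)^2:\ u_0=0,\ u_L=1\Big\}.$$
We claim that $LC_L\to D_b$. The choice $u_l=l/L$ gives $C_L\le D_b/L$. The minimiser therefore has $\max_j|u_{j+1}-u_j|^2\le D_b/\{LP(1)\}$. So for fixed $d$,
$$\sum_{l=0}^{L-d}(u_{l+d}-u_l)=\sum_{j=0}^{d-1}(u_{L-j}-u_j)\to d .$$
By the Cauchy–Schwarz inequality, $\liminf_L L\sum_l(u_{l+d}-u_l)^2\ge d^2$. Multiplying by $P(d)$, summing over $d$ and applying Fatou's lemma proves the claim.

*Step 3: the Dirichlet form.* For $u\in L^2(\mu)$, write $u_l(x,y)=u(x,y,l)$ and $\bar u(x,y)=\int u_0(x,y')q(y')\,dy'$. Let $\|\cdot\|$ be the norm of $L^2(f\otimes f)$. A star denotes exchange of $x$ and $y$, which preserves this norm.

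The stationary flux of $\zeta$ from $(x,y,l)$ to $(x,y,l')$ is
$$p_lf(x)f_{\beta_l}(y)\cdot\gamma\,p_l^{k-1}\Lambda_l^{-k}P_y(l,l')=k\rho_l\,f(x)f_{\beta_l}(y)P_y(l,l').$$
The single moves contribute
$$rp_0\iint f(x)q(y)(u_0-\bar u)^2\,dx\,dy+\tfrac12rp_L\|u_L-u_L^*\|^2$$
to $\mathcal E(u)$. By (2.6), (2.7) and $f_\beta/f=1+O(\delta)$, it follows that $I\mathcal E(u)\ge\{1-o(1)\}\mathcal D(u)$, where
$$\mathcal D(u)=\frac{4L^2}{b^2(L+1)}\sum_{l<l'}P(l'-l)\|u_{l'}-u_l\|^2+\frac L2\|u_0-\bar u\|^2+\frac L2\|u_L-u_L^*\|^2 .$$

*Step 4: the asymptotic variance.* Suppose that $\mathcal D(u)\le1$. Then $\|u_0-\bar u\|$ and $\|u_L-u_L^*\|$ are at most $\sqrt{2/L}$. Applying the definition of $C_L$ at each $(x,y)$ gives
$$\|u_L-u_0\|^2\le A_L^2:=\frac{b^2(L+1)}{4L^2C_L}.$$
Also, for every $l$,
$$\|u_l-u_L\|^2\le L\sum_j\|u_{j+1}-u_j\|^2\le\frac{b^2}{2P(1)}.$$

Let $h\in\mathcal H$, regarded as a function of $x$. Since $h$ is centred and $\bar u^*$ depends only on $y$,
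$$|\langle h,u\rangle_\mu|=|\langle h,u-\bar u^*\rangle_\mu|\le\{1+o(1)\}\sum_lp_l\|u_l-\bar u^*\|.$$
The triangle inequality gives
$$\|u_l-\bar u^*\|\le\|u_l-u_L\|+\|u_L-u_L^*\|+\|u_L^*-u_0^*\|+\|u_0^*-\bar u^*\|.$$
The first term on the right vanishes for $l=L$, and $1-p_L\to1/(L+1)$. Hence $|\langle h,u\rangle_\mu|\le\{1+o(1)\}K_L$, where
$$K_L=A_L+2\sqrt{2/L}+\frac{b}{(L+1)\sqrt{2P(1)}} .$$
By Step 3 and homogeneity, $\sup_{h\in\mathcal H}\sigma^2(h)\le\{1+o(1)\}\,2K_L^2I$.

By Step 2, $2K_L^2\to b^2/(2D_b)$ as $L\to\infty$. By Step 1, this limit tends to 1 as $b\to\infty$. Choosing $b$, then $L$, then $\delta_0$, and applying (2.4) completes the proof. $\square$

The gain $1/c_*$ equals $4/1.3257$. Here 4 is the mean squared jump of the reflection $z\mapsto-z$ of a standard Gaussian variable, and $1.3257=\max_\ell2\ell^2\Phi(-\ell/2)$ is the optimal Metropolis speed of Roberts, Gelman and Gilks (1997).

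The independence sampler remains valid when the target is not a product. Appendix C adds a correction which makes the reflection sampler valid for every bounded log likelihood, without changing its efficiency on products.

## 3 Examples

### 3.1 Gaussian densities

If $q$ is $N(0,1)$ and $f$ is $N(\theta,1)$, then $v=I=\theta^2$. Theorem 2.2 gives $\mathrm{ESS}\le n_0+\mathbb E\tau/I$ for all $n$ and all $\theta\ne0$. To apply Theorem 2.5 as well, we truncate.

**Corollary 3.1.** *Let $\mathrm{eff}^*$ be the supremum of the efficiencies of exact black-box samplers. Along every sequence of pairs $(f,q)$ with $I>0$ and $\sup|g|\to0$,*
$$\liminf\frac{\mathrm{eff}^*}{\sup_k\mathrm{eff}_k}\ge\frac1{c_*}=3.017\ldots$$
*If $q$ and $f$ are the $N(0,1)$ and $N(\theta,1)$ densities truncated to $[-\theta^{-1/2},\theta^{-1/2}]$, the ratio converges to $1/c_*$ as $\theta\downarrow0$.*

**Proof.** The first statement follows from Proposition 2.4 and Theorem 2.5. In the example $g(x)=\theta x-\log\mathbb Ee^{\theta Y}$, so $\delta\le2\sqrt\theta$ and we may take $v=\theta^2$. By (2.5), $I\sim\theta^2\operatorname{var}Y\sim\theta^2$. Theorem 2.2 then gives $\limsup I\,\mathrm{eff}^*\le1$. $\square$

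### 3.2 Algorithms which inspect their candidates

An algorithm that sees its candidates could learn a target as simple as the last one. In the worst case, however, this freedom does not help.

Fix a pair $(f,q)$ for which $g(Y)$ is bounded and $v$-strongly log-concave. Divide $(0,1)$ into $N$ equal cells, and let $G_{ic}$, for $i\le n$ and $c\le N$, be independent copies of $g(Y)-m$. Let $f^{(i)}$ be the density proportional to $e^{G_{ic}}$ on cell $c$. Relative to a uniform proposal, the law of its log weight converges to that of $g(Y)$ as $N\to\infty$.

Consider any algorithm which receives one draw from $\prod_if^{(i)}$, evaluates the unnormalised joint density wherever it chooses, and reports arbitrary points with probability weights for each component. Define ESS as before, with a separate standardised test function for each component.

**Proposition 3.2.** *Suppose that for every realisation of $G$ the algorithm is exact and makes at most $T$ evaluations on average. Then for some realisation $\mathrm{ESS}\le\{1+o(1)\}(n+vT/I^2)$. Here $o(1)\to0$ as $N\to\infty$ with $n$ and $T$ fixed, uniformly over algorithms.*

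**Proof.** Let $I_N=\mathbb E\sum_cf^{(i)}(c)G_{ic}$. By the law of large numbers and bounded convergence, $I_N\to I$.

If the initial draw lies in cells $c_1,\ldots,c_n$, the density of $G$ is multiplied by $\prod_i(e^{G_{ic_i}}/\sum_ce^{G_{ic}})$. This factor is log-concave, so the posterior is $v$-strongly log-concave. By symmetry, the posterior mean of $G_{ic_i}$ is $I_N$ and that of $\sum_cG_{ic}$ is $0$. The other entries therefore have mean $-I_N/(N-1)$, and $|M_0|^2=nI_N^2N/(N-1)$.

Every evaluation reveals a linear functional of $G$. Let $w_{ic}$ be the weight which component $i$ reports in cell $c$. Exactness gives $\mathbb E\langle w,G\rangle=nI_N$, so the argument leading to (2.3) yields
$$\mathbb E|w|^2\ge n^2I_N^2\big/(|M_0|^2+vT).$$
For some realisation, $\mathbb E[|w|^2\mid G]$ is at least this large. Now apply (2.1), noting that $\max_cf^{(i)}(c)=O(1/N)$. $\square$

### 3.3 Uniform densities

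Lee and Neal also consider $X\sim U(0,1)$ and $Y\sim U(0,1+\epsilon)$, for which $I=\infty$. Call a candidate *valid* if it lies in $(0,1)$. An evaluation reveals only whether all its candidates are valid. This is group testing in which the aim is to collect good items, as in Bar-Lev, Boneh and Perry (1990). We take starting values from $f$, and put $e_\epsilon=\max_{k\in\mathbb N}k(1+\epsilon)^{-k}$.

**Proposition 3.3.** *For every $\epsilon>0$, each exact black-box sampler satisfies $\mathrm{ESS}\le n_0+e_\epsilon\mathbb E\tau$. Moreover, $\mathrm{eff}^*=e_\epsilon=2\sup_k\mathrm{eff}_k$.*

**Proof.** Call a candidate *certified* if it is a starting value or has appeared in an evaluation with positive likelihood. Given the past, the validity indicators of the other candidates are independent Bernoulli variables conditioned on a decreasing event. Increasing and decreasing events are negatively correlated under a product measure (Harris, 1960). So any $k$ uncertified candidates are all valid with conditional probability at most $(1+\epsilon)^{-k}$.

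Each evaluation therefore certifies at most $e_\epsilon$ new candidates on average. The final number $J$ of certified candidates has $\mathbb EJ\le n_0+e_\epsilon\mathbb E\tau$. The case $k=1$ shows that an exact sampler gives no weight to uncertified candidates. Hence $n\le|w|\sqrt J$ and $n^2\le\mathbb E|w|^2\,\mathbb EJ$, and the bound follows from (2.2).

Rejection sampling on disjoint blocks of the optimal size $k$ produces each independent draw from $\pi_n$ with at most $\lceil n/k\rceil(1+\epsilon)^k$ evaluations on average. Its efficiency is $e_\epsilon$. For the independence sampler, $\zeta$ is redrawn from $f$ at rate $k(1+\epsilon)^{-k}$, so (2.4) gives $\mathrm{eff}_k=k(1+\epsilon)^{-k}/2$. $\square$

### 3.4 Two-valued weights

Our last example shows that bounded weights alone do not give a bound which is uniform in $n$.

**Proposition 3.4.** *Suppose that $g(Y)$ takes exactly two finite values $g_0<g_1$. Every exact black-box sampler satisfies*
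$$\mathrm{ESS}\le n_0+\frac{(g_1-g_0)^2}{2I^2}\log(n+1)\,\mathbb E\tau .$$
*Conversely, for fixed $(f,q)$, a black-box sampler can draw exactly from $\pi_n$ with $O(n/\log n)$ evaluations on average.*

**Proof.** An evaluation has at most $n+1$ possible results. So, given $\mathcal F_0$, the mutual information between $G$ and all the results is at most $\mathbb E\tau\log(n+1)$. By independence, this also bounds the sum of the mutual informations for the separate $G_{ij}$. Pinsker's inequality gives
$$\mathbb E|M_\tau-M_0|^2\le\tfrac12(g_1-g_0)^2\,\mathbb E\tau\log(n+1).$$
The bound now follows from (2.2) and (2.3).

For the converse, an evaluation padded with a fixed point counts the candidates of type $g_1$ in a chosen set. By Erdős and Rényi (1963), $N$ unknown bits can be recovered from $O(N/\log N)$ such counts. Draw one candidate for each unfilled component, find all their types, keep each with probability $\omega/\sup\omega$, and repeat. This is exact rejection sampling. On average it uses $n\sup\omega$ candidates and $O(\log n)$ rounds. A round with $N$ candidates costs $O(N/\log n+\sqrt n)$ evaluations, and summing over rounds gives the result. $\square$

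## 4 Conclusions

For the truncated Gaussian example with a small shift, the independence sampler tuned to 0.234 obtains 33.1% of the effective sample size available to any exact black-box sampler. The rest can be recovered by an exact reversible algorithm. For the uniform example the tuned sampler obtains exactly half. For two-valued weights the attainable performance grows like $\log n$. The room for improvement thus depends on how much a likelihood value reveals about individual candidates, which is not determined by $I$.

Theorem 2.5 shows that the bound is sharp, but it is an asymptotic result and we do not claim a gain at practical values of $n$. The tuning uses $m$ and $I$, although exactness does not depend on their values. As in Lee and Neal's theory, we have considered stationary chains and functions of one component. We make no claim about burn-in, or about collective statistics such as the total log likelihood, which over-relaxation tends to move slowly. The sharp constant for other continuous weight laws, including those of Lee and Neal's Gaussian scale and $t$ proposals, remains open.

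## Appendix A. Proof of Lemma 2.1

By scaling and rotation, take $v=1$ and $G=(\xi,G')$. First replace $G$ by $(G+\eta Z)/\sqrt{1+\eta^2}$, where $Z$ is an independent standard Gaussian vector. This preserves strong log-concavity with $v=1$ (Saumard and Wellner, 2014) and makes all the functions below smooth.

Write the density as $\exp\{-(s^2+|u|^2)/2-V(s,u)\}$ with $V$ convex. Let $e^{-U}$ be the density of $\xi$, and let $\alpha(s)=\mathbb E[G'\mid\xi=s]$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so
$$F(s,\vartheta)=-\log\int\exp\{-V(s,u)-\tfrac12|u-\vartheta|^2\}\,du$$
is convex. At $\vartheta=0$,
$$\partial_s^2F=U''-1,\qquad\partial_s\nabla_\vartheta F=-\alpha',\qquad\nabla_\vartheta^2F=\mathrm{Id}-\operatorname{cov}(G'\mid\xi=s)\preceq\mathrm{Id}.$$
Evaluating the Hessian in the direction $(1,\alpha'(s))$ gives $U''\ge1+|\alpha'|^2$.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{var}\phi(\xi)\le\mathbb E[\phi'(\xi)^2/U''(\xi)]$ for smooth square-integrable $\phi$. Apply it to $\phi(s)=s$ and to each coordinate of $\alpha$, and add. This gives
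$$\mathbb E\,|\mathbb E[G\mid\xi]-\mathbb EG|^2\le\mathbb E\,\frac{1+|\alpha'(\xi)|^2}{U''(\xi)}\le1 .$$

The left side is the supremum of $2\mathbb E\langle G-\mathbb EG,\phi(\xi)\rangle-\mathbb E|\phi(\xi)|^2$ over bounded continuous vector-valued $\phi$. Each of these expressions is continuous as $\eta\to0$, so the bound holds for the original $G$. $\square$

## Appendix B. Proof of Lemma 2.3

We use the interaction graph argument of Graham and Méléard (1997). Start with $A=\{1\}$ at time $t$ and run backwards to time $0$. Whenever a block meeting $A$ is updated, add that block to $A$. Call the schedule of updates *good* if each such block meets $A$ in exactly one point.

The size of $A$ is dominated by a branching process in which each individual produces $k-1$ more at rate $\gamma$. Its second moment on $[0,t]$ is therefore bounded uniformly in $n$. Blocks meeting $A$ in at least two points occur at rate at most $\binom{|A|}2\gamma(k-1)/(n-1)$. Hence the schedule is good with probability at least $1-C/n$.

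Now condition on the schedule, and run $\zeta$ at the update times of component 1. Every update preserves the stationary law, so the conditional means of $\hat h_1^2$ and $\hat h_\zeta^2$ both lie in $[0,\mu(h^2)]$.

On a good schedule, the states of the partners met by component 1 are functions of disjoint collections of initial states and update variables, none of which involves component 1. The partners are therefore independent, each with law $\mu$. So the two conditional means agree on good schedules, and the lemma follows. $\square$

## Appendix C. Targets which are not products

Let $\pi(\mathbf x)\propto e^{\ell(\mathbf x)}\prod_iq(x_i)$ with $\ell$ bounded. Let $\mathbf y^B$ have entries $y_i$ on $B$ and $x^\circ$ elsewhere. In the block move, replace $S$ by
$$S_B=\ell(\mathbf y^B)-\ell(\mathbf y^\emptyset)-|B|m^\circ,$$
and treat $m^\circ$, $I$ and $\gamma$ as tuning constants. For a product target, $m^\circ=m-g(x^\circ)$ recovers the earlier algorithm.

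Let $\nu=\prod_i\Lambda_{l_i}q(x_i)q(y_i)$. Under $\nu$, the fluxes of a level change and of its reverse have ratio $e^\Delta$, and single moves are reversible. Holding times contribute equally to a path and to its reversal. So a path started from $\nu$ has density $\exp(\sum\Delta)$ relative to its reversal, where the sum is over its level changes.

With $B_l=\{i:l_i=l\}$, define
$$\Psi=\ell(\mathbf x)+\sum_{l=1}^L\big\{\beta_lS_{B_l}-\tfrac12|B_l|\beta_l^2I\big\}.$$
Run the process for time $n^{-1/2}$, and accept the end point with probability
$$1\wedge\exp\Big(\Psi_{\rm end}-\Psi_{\rm start}-\sum\Delta\Big).$$
Otherwise return to the starting point. This is a Metropolis–Hastings step on paths, in the manner of R. M. Neal (1996). It is reversible for the law proportional to $e^\Psi\nu$, whose $\mathbf x$-marginal is $\pi$.

For a product target the exponent is zero, so every path is accepted. The correction costs $(L+1)\sqrt n=o(n)$ evaluations per unit time. Recording only the end points changes $\hat h_1$ by at most $2\{(\gamma+r)n^{-1/2}\}^{1/2}$ in $L^2$, uniformly over $h\in\mathcal H$. The efficiency is therefore unchanged.
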